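\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{\Large\bf Linear contracts under adverse selection and moral hazard:\\
a corrected theorem with a short proof, and two counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Packham (2018) states that optimal contracts in the
  Holmstr\"om-Milgrom model are linear in terminal output when the
  agent has one of two private types, each with its own reservation
  utility. We show that this is false in the stated generality, and we
  derive a corrected version from Jensen's inequality. The corrected
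  version concerns contracts whose sensitivity to output is
  deterministic. It holds for power costs of degree at least two, and
  for a wider class of costs if the low type has no incentive to
  imitate. Counterexamples show that neither the restriction on
  contracts nor the one on costs can simply be dropped.
\end{abstract}

\section{Introduction}

This note revisits the claim that linear pay is optimal when a
principal can observe neither the effort nor the ability of an agent
whose outside option depends on that ability. For an agent of known
ability who has exponential utility and steers the drift of a Brownian
output, linearity is the theorem of \citet{HM}. \citet{Sung} obtains
linear menus in a model with private ability; its assumptions differ
from those below, and we make no claim about it. Type-dependent outside
options are studied in static screening by \citet{Jullien}.
\citet{Packham} combines these features in a model with two types. Her
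main result, Proposition~2, asserts that optimal efforts are constant
and optimal contracts are linear whenever the convex effort cost
satisfies $c'''\geq0$.

We do not prove that assertion at full strength, because it is false.
Theorem~\ref{thm:time} gives an instance that meets all of its
hypotheses and in which a contract that changes its slope once, at a
fixed date, improves on every linear menu. Theorem~\ref{thm:path} shows
that slopes which react to output improve on linear menus even for
quadratic cost, whenever some type has an incentive to imitate and the
parameters avoid one exceptional equation.

The part that we recover is Theorem~\ref{thm:main}. Among contracts with
deterministic slopes, optimal menus exist and are linear if
$c(\mu)=K\mu^p$ with $p\geq2$. The same holds if $c'(0)=0$,
$c'''\geq0$, $1/c'$ is convex and the low type has no incentive to
imitate. When the high type has such an incentive, Packham's formulas
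for the optimal effort follow. The proof replaces a varying slope by a
constant one that is no more attractive to an imitator, and applies
Jensen's inequality. It needs no representation theorem for contracts,
no Hamilton-Jacobi-Bellman equation and no prior knowledge of which
constraints bind. The original argument, the only earlier one we know
of, uses all three.

Several ingredients are borrowed. Lemma~\ref{lem:agent} is the standard
verification argument behind \citet{HM} and \citet{SS}, with contracts
parametrised as in \citet{Sannikov} and \citet{CPT}. The use of Jensen's
inequality mirrors the classical exclusion of lotteries in static
screening \citep{LT,LM}, with time in place of chance; see
\citet{Strausz} for the limits of such arguments. That the value of an
imitator can make optimal contracts depend on history was shown, in a
different model, by \citet{CWY}. Writing one contract in two ways, one
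for each type, is also the device of \citet{AEH}.

\section{The model}
\label{sec:model}

The agent is of type $H$ with probability $\alpha\in(0,1)$ and of type
$L$ otherwise, with abilities $\theta_H>\theta_L>0$. An effort is a
bounded nonnegative process $\mu$, progressively measurable for the
filtration of a Brownian motion $W$. Exerted by type $k$, it produces
the output
\[
  \dd Z_t=\theta_k\mu_t\,\dd t+\sigma\,\dd W_t,\qquad Z_0=0,\quad 0\leq t\leq1,
\]
where $\sigma>0$. The cost rate $c\in C^1[0,\infty)\cap C^3(0,\infty)$ is
strictly increasing and convex, with $c(0)=c'(0)=0$ and $c'''\geq0$.
This is the setting of \citet{Packham}, to which we have added
$c'(0)=0$ so that first-order conditions describe effort. Note that
$c''(\mu)\geq c'(\mu)/\mu>0$ for $\mu>0$, and that $c'(\mu)\to\infty$ as
$\mu\to\infty$.

A contract is a measurable function $S$ of the output path, paid at time
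$1$. The agent has constant absolute risk aversion $\rho>0$, so type $k$
values it at the certainty equivalent
\[
  V_k(S)=\sup_\mu\Big\{-\frac1\rho\ln\E\exp\Big(-\rho\Big[S(Z)-\int_0^1
  c(\mu_t)\,\dd t\Big]\Big)\Big\}.
\]
Her outside option has certainty equivalent $w_k$. We write
$\Delta=w_H-w_L$ and $r=\rho\sigma^2$, and we identify processes that
agree almost everywhere.

\section{The principal's problem}

The principal is risk-neutral and employs both types. Let $Z^k$ be the
output of type $k$ under the effort $\mu^k$.

\begin{problem}
  \label{problem}
  Maximise the profit
  \[
    \Pi=\alpha\,\E[Z_1^H-S_H(Z^H)]+(1-\alpha)\,\E[Z_1^L-S_L(Z^L)]
  \]
  over menus $(S_H,S_L)$ and efforts $(\mu^H,\mu^L)$ such that, for
  $j,k\in\{H,L\}$,
  \begin{enumerate}[(1)]
  \item $\mu^k$ attains $V_k(S_k)$, and $S_k(Z^k)$ is integrable;
  \item $V_k(S_k)\geq V_k(S_j)$; \hfill (ICC)
  \item $V_k(S_k)\geq w_k$. \hfill (PC)
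  \end{enumerate}
\end{problem}

\citet{Packham} writes (ICC) with a maximising effort in place of the
supremum $V_k(S_j)$. In Theorems~\ref{thm:main} and~\ref{thm:time} all
suprema are attained. A menu is {\em linear} if both contracts are affine
functions of $Z_1$.

\section{The agent's choice of drift}

Suppose type $k$ is paid $b$ per unit of output. Let $m_k(b)$ be the
unique maximiser of $b\theta_k\mu-c(\mu)$ over $\mu\geq0$, and let
$h_k(b)$ be the maximum. Thus $m_k(b)=0$ for $b\leq0$,
$c'(m_k(b))=\theta_kb$ for $b>0$, and $h_k'=\theta_km_k$. Her gain net of
the risk premium, the {\em surplus} and the {\em information rent} are,
respectively,
\[
  f_k(b)=h_k(b)-\frac r2b^2,\qquad
  s_k(b)=\theta_km_k(b)-c(m_k(b))-\frac r2b^2,\qquad g=f_H-f_L.
\]
A {\em slope} is a process $\beta_t=\beta(t,Z_t)$ given by a bounded
Borel function. It is {\em deterministic} if it depends on $t$ alone.
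For $v\in\mathbb R$ define the contract
\begin{equation}
  \label{eq:contract}
  S_k^{v,\beta}=v+\int_0^1\beta_t\,\dd Z_t-\int_0^1f_k(\beta_t)\,\dd t.
\end{equation}
Constant slopes give exactly the linear contracts. The choice
$\beta_t=c'(\mu_t)/\theta_k$ gives the sharing rule that \citet{HM}
associate with a deterministic effort $\mu$.

\begin{lemma}
  \label{lem:agent}
  We have $V_k(S_k^{v,\beta})\leq v$. An effort of type $k$ yields the
  certainty equivalent $v$ if and only if $\mu_t=m_k(\beta_t)$, and the
  principal then earns $\E\int_0^1s_k(\beta_t)\,\dd t-v$ from her. If
  $\beta$ is deterministic, then $V_k(S_k^{v,\beta})=v$ and
  \[
    V_H(S_L^{v,\beta})=v+\int_0^1g(\beta_t)\,\dd t,\qquad
    V_L(S_H^{v,\beta})=v-\int_0^1g(\beta_t)\,\dd t.
  \]
\end{lemma}

\begin{proof}
  Put $D_t=h_k(\beta_t)-\beta_t\theta_k\mu_t+c(\mu_t)$. This is
  nonnegative, and zero exactly when $\mu_t=m_k(\beta_t)$. Substituting
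  for $\dd Z_t$ gives
  \[
    \e^{-\rho[S_k^{v,\beta}-\int_0^1c(\mu_t)\dd t]}
    =\e^{-\rho v}\,\e^{\rho\int_0^1D_t\,\dd t}\,
    \exp\Big(-\rho\sigma\int_0^1\beta_t\,\dd W_t
    -\frac{\rho^2\sigma^2}2\int_0^1\beta_t^2\,\dd t\Big).
  \]
  The last factor has mean one because $\beta$ is bounded. This proves
  the inequality and the equality case. The principal's earnings follow
  by taking expectations in \eqref{eq:contract}. For deterministic
  $\beta$, the effort $m_k(\beta_t)$ is available to type $k$, and
  $S_L^{v,\beta}=S_H^{u,\beta}$ with $u=v+\int_0^1g(\beta_t)\,\dd t$.
\end{proof}

We record the shapes of $g$ and $s_k$. The rent vanishes for $b\leq0$,
and $g'\geq(\theta_H-\theta_L)m_L>0$ for $b>0$. As $m_L$ is increasing,
$g$ is an increasing bijection of $[0,\infty)$. It is sometimes
convenient to express surplus and rent in terms of effort:
\[
  \Sigma_k(\mu)=s_k\Big(\frac{c'(\mu)}{\theta_k}\Big)
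  =\theta_k\mu-c(\mu)-\frac{r}{2\theta_k^2}c'(\mu)^2,\qquad
  R(\mu)=g\Big(\frac{c'(\mu)}{\theta_L}\Big).
\]
Differentiation gives
\begin{equation}
  \label{eq:R}
  R'(\mu)=c''(\mu)\Big(\frac{\theta_H}{\theta_L}\nu-\mu\Big),
  \qquad\text{where }c'(\nu)=\frac{\theta_H}{\theta_L}c'(\mu).
\end{equation}
Since $c'''\geq0$, the derivative $\Sigma_k'$ decreases strictly from
$\theta_k$ to $-\infty$. Also $s_k(b)=-rb^2/2$ for $b\leq0$. Hence $s_k$
has a unique maximiser $b_k^\star>0$, the {\em second-best slope}, with
$s_k'>0$ on $(0,b_k^\star)$ and $s_k'<0$ on $(b_k^\star,\infty)$.

Put $d_k=g(b_k^\star)$. If each type is offered her second-best slope
and her reservation value, then by Lemma~\ref{lem:agent} the $H$-type
has an incentive to imitate exactly when $\Delta<d_L$, and the $L$-type
exactly when $\Delta>d_H$.

\section{Optimal contracts}

Consider menus $S_k=S_k^{v_k,\beta^k}$ with deterministic slopes, and
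write $d=v_H-v_L$. By Lemma~\ref{lem:agent}, the principal maximises
\[
  \Pi=\alpha\Big(\int_0^1s_H(\beta_t^H)\,\dd t-v_H\Big)
  +(1-\alpha)\Big(\int_0^1s_L(\beta_t^L)\,\dd t-v_L\Big)
\]
subject to
\begin{equation}
  \label{eq:constraints}
  v_H\geq w_H,\qquad v_L\geq w_L,\qquad
  \int_0^1g(\beta_t^L)\,\dd t\leq d\leq\int_0^1g(\beta_t^H)\,\dd t.
\end{equation}
In particular $d\geq0$. Given $d$, the best {\em constant} slopes are
\[
  b_L(d)=\min\{b_L^\star,g^{-1}(d)\},\qquad
  b_H(d)=\max\{b_H^\star,g^{-1}(d)\}.
\]
Their surpluses $F_k(d)=s_k(b_k(d))$ are continuous and bounded above,
with $F_L$ nondecreasing and $F_H$ nonincreasing. The best linear menus
therefore correspond to the maximisers of
\begin{equation}
  \label{eq:Phi}
  \Phi(v_H,v_L)=\alpha\,(F_H(d)-v_H)+(1-\alpha)(F_L(d)-v_L)
\end{equation}
over $v_k\geq w_k$, $d\geq0$. A maximiser exists, as $\Phi\to-\infty$ at
infinity on this closed set. For $d>0$ we have
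$F_k'(d)=(s_k'/g')(b_k(d))$. On $(0,d_L]$ this reads
$F_L'=(\Sigma_L'/R')\circ R^{-1}$, so $F_L'(0+)=\infty$ by \eqref{eq:R}.

\begin{theorem}
  \label{thm:main}
  Restrict Problem~\ref{problem} to contracts \eqref{eq:contract} with
  deterministic slopes. In addition to the assumptions of
  Section~\ref{sec:model}, suppose that either
  \begin{enumerate}[(a)]
  \item $c(\mu)=K\mu^p$ with $K>0$ and $p\geq2$, or
  \item $1/c'$ is convex on $(0,\infty)$ and $\Delta\leq d_H$.
  \end{enumerate}
  Then an optimal menu exists, and every optimal menu is linear and
  induces constant efforts.
\end{theorem}

The proof shows that $d_L\leq d_H$ when $1/c'$ is convex. For such costs,
which include those in (a), condition (b) thus covers the whole case
$\Delta<d_L$ worked out by \citet{Packham}. In that case we also obtain
that the $H$-type has her second-best slope, that $v_L=w_L$, and that the
$L$-type's effort is the solution $\hat\mu$ of
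\begin{equation}
  \label{eq:foc}
  (1-\alpha)\,\Sigma_L'(\hat\mu)=\alpha\,R'(\hat\mu)
\end{equation}
if $\Delta\leq R(\hat\mu)$, and the solution of $R(\mu)=\Delta$
otherwise. These are Equations (4) and (5) of that paper.

\begin{proof}
  We begin with concavity. Under (a), $g(b)$ is a multiple of
  $b^{p/(p-1)}$ for $b\geq0$, and so
  \[
    s_k(g^{-1}(d))=A_k\,d^{1/p}-B_k\,d-C\,d^{\,2-2/p}
  \]
  with positive constants. This is strictly concave. Under (b), the
  function $c'^2/c''=-1/(1/c')'$ is nondecreasing. Since
  $h_k''(b)=b^{-2}(c'^2/c'')(m_k(b))$ and $m_H\geq m_L$, we get
  $g''\geq0$. As $c'$ is convex, so is $R$, and
  $F_L=\Sigma_L\circ R^{-1}$ is strictly concave on $[0,d_L]$. Moreover,
  $s_k'(b)=(1-b)h_k''(b)-rb$ gives $b_L^\star<1$ and
  $s_H'(b_L^\star)=(1-b_L^\star)g''(b_L^\star)\geq0$, so $d_L\leq d_H$.
  In both cases, then, $F_L$ is concave, and strictly so on $[0,d_L]$.
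  Under (a), $F_H$ is concave as well, and strictly so on $[d_H,\infty)$.

  Take any feasible menu. The definition of $F_L$, Jensen's inequality
  and \eqref{eq:constraints} give
  \begin{equation}
    \label{eq:jensen}
    \int_0^1s_L(\beta_t^L)\,\dd t\leq\int_0^1F_L(g(\beta_t^L))\,\dd t
    \leq F_L\Big(\int_0^1g(\beta_t^L)\,\dd t\Big)\leq F_L(d).
  \end{equation}
  Equality in the first step forces $0\leq\beta_t^L\leq b_L^\star$, and
  equality in the second then forces $\beta^L$ to be constant.

  Under (a), the same chain holds for $H$, and equality forces
  $\beta^H\geq b_H^\star$ and then that $\beta^H$ is constant. Under (b)
  we may assume $d\leq d_H$. Otherwise the linear menu with second-best
  slopes and values $(v_L+d_H,v_L)$ is feasible and strictly better. For
  $d\leq d_H$ we have
  $\int_0^1s_H(\beta_t^H)\,\dd t\leq s_H(b_H^\star)=F_H(d)$, with
  equality only if $\beta^H=b_H^\star$. Hence $\Pi\leq\max\Phi$, linear
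  menus attain this bound, and no other menu does. The efforts
  $m_k(\beta^k)$ are then constant.

  For the formulas, let $\Delta<d_L$, so that (b) holds. Given
  $d\leq d_H$, the best $v_L$ is $w_L+(\Delta-d)^+$. Up to a constant,
  $\Phi$ becomes $(1-\alpha)F_L(d)-\alpha d-(\Delta-d)^+$, which is
  strictly increasing for $d<\Delta$. Its maximiser is therefore
  $\max\{\Delta,\hat d\}$, where $\hat d\in(0,d_L)$ solves
  $(1-\alpha)F_L'(\hat d)=\alpha$. With $\hat d=R(\hat\mu)$, this
  equation is \eqref{eq:foc}.
\end{proof}

\section{Counterexamples}

We first show that $c'''\geq0$ cannot replace conditions (a) and (b).
This alone refutes Proposition~2 of \citet{Packham}, whether or not
slopes may depend on output.

\begin{theorem}
  \label{thm:time}
  There is an instance of the model, with smooth $c$ and
  $0<\Delta<d_L<d_H$, in which a feasible menu with deterministic slopes
  earns strictly more than every feasible linear menu.
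\end{theorem}

\begin{proof}
  Take $\theta_L=\sigma=200$, $\theta_H=400$, $\rho=1$ and
  $\alpha=20/21$. Let $c(0)=c'(0)=0$, and let $c''$ be smooth and
  nondecreasing, equal to $1$ on $[0,12]$ and to $8$ on $[13,\infty)$.
  Set
  \[
    w_L=0,\qquad w_H=\tfrac12\big(R(10)+R(12)\big).
  \]
  Then $13\leq c'(13)\leq20$, and solving $\Sigma_k'=0$ gives
  $b_L^\star=1/9$ and $b_H^\star=1/3$. Hence
  $0<\Delta<g(12/200)<d_L<d_H$. On $[0,12]$ we have
  $\Sigma_L(\mu)=200\mu-\mu^2$.

  Offer $v_k=w_k$ and $\beta^H=b_H^\star$, and let $\beta^L$ equal
  $10/200$ until time $1/2$ and $12/200$ afterwards. This menu satisfies
  \eqref{eq:constraints}. The $L$-type exerts effort $10$ and then $12$,
  so with $M=20\,(s_H(b_H^\star)-w_H)$,
  \[
    21\,\Pi=M+\tfrac12(1900+2256)=M+2078.
  \]

  Now take a feasible linear menu, in which the $L$-type exerts effort
  $\mu$. By \eqref{eq:constraints}, $v_L\geq0$ and
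  $v_H\geq\max\{w_H,R(\mu)\}$, so
  \[
    21\,\Pi\leq M+\Sigma_L(\mu)-20\,(R(\mu)-w_H)^+.
  \]
  Let $\mu_0\in(10,12)$ solve $R(\mu_0)=w_H$. The right-hand side
  increases on $[0,\mu_0]$. It does not increase beyond $\mu_0$, where
  $\Sigma_L'\leq200$ and, by \eqref{eq:R}, $R'(\mu)\geq\mu\geq10$. Thus
  $21\,\Pi\leq M+\Sigma_L(\mu_0)$.

  It remains to locate $\mu_0$. For $\mu\in[10,12]$, the equation
  $c'(\nu)=2\mu$ in \eqref{eq:R} gives $\nu\in[13,15]$ and
  $\dd\nu/\dd\mu=1/4$. On this interval, therefore, $R'=2\nu-\mu\leq20$
  and $R''=-1/2$. It follows that $w_H=R(11)-1/4$ and
  $\mu_0\leq11-1/80$. Since $\Sigma_L(11)=2079$ and $\Sigma_L'\geq178$ on
  $[0,11]$,
  \[
    21\,\Pi\leq M+2079-\frac{178}{80}<M+2077.\qedhere
  \]
\end{proof}

The better menu has the pattern of binding constraints assumed by
\citet{Packham}. The step of her proof that fails is the last one. A
binding participation constraint fixes the rent accumulated over $[0,1]$,
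but it is differentiated there as if it fixed the rent over every
$[0,t]$.

We next lift the restriction to deterministic slopes. If
$d_L\leq\Delta\leq d_H$, the two linear contracts of \citet{HM} form a
feasible menu and private information costs nothing. Outside this range,
a linear menu can be optimal only if a further equation holds.

\begin{theorem}
  \label{thm:path}
  Consider Problem~\ref{problem} without restriction on contracts. If
  $\Delta>d_H$, no linear menu is optimal. If $\Delta<d_L$, a linear menu
  can be optimal only if the $L$-type's slope $b$ is positive and
  satisfies $g'(b)=rb$. In particular, for $c(\mu)=\mu^2/2$ and
  $\theta_H^2-\theta_L^2\neq\rho\sigma^2$, no linear menu is optimal in
  either case.
\end{theorem}

\begin{proof}
  Let a linear menu be optimal. Its values $(v_H,v_L)$ maximise
  \eqref{eq:Phi}, and its slopes are $b_k=b_k(d)$. Since
  $F_L'(0+)=\infty$ and $F_H$ is constant near $0$, we have $d>0$, so both
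  slopes are positive. Fix a type $k$, let $j$ be the other type, and put
  \[
    b=b_k,\qquad a=h_k'(b),\qquad q=f_j'(b).
  \]
  We claim that {\em $b=b_k^\star$ or $a=q$}.

  Suppose that neither holds, and let $G=f_j-f_k$. The numbers $s_k'(b)$
  and $G'(b)$ are both positive if $k=L$ and both negative if $k=H$. Let
  $\eps$ be small and of the same sign. With $\lambda=1/(a-q)$, define
  \[
    \eta_t=\e^{\lambda^2\sigma^2t/2}\sin\big(\lambda(Z_t-qt)\big),\qquad
    \beta_t=b+\eps\big(\eta_t-\tfrac14\big),
  \]
  and replace $S_k$ by $S=S_k^{v_k,\beta}$. All slopes below stay in a
  compact subset of $(0,\infty)$, where the functions involved are
  $C^2$. All error terms are uniform in time and in the path.

  The principal gains on type $k$. The equation
  $\dd Z_t=h_k'(\beta_t)\,\dd t+\sigma\,\dd W_t$ has a bounded Lipschitz
  drift and hence a strong solution. By Lemma~\ref{lem:agent}, the effort
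  $m_k(\beta_t)$ is optimal and $V_k(S)=v_k$. Under this effort
  $Z_t=at+\sigma W_t+O(\eps)$, so
  \[
    \E\eta_t=\e^{\lambda^2\sigma^2t/2}\,\E\sin(t+\lambda\sigma W_t)+O(\eps)
    =\sin t+O(\eps).
  \]
  The earnings from type $k$ therefore change by
  $\eps s_k'(b)(\frac34-\cos1)+O(\eps^2)>0$.

  Type $j$ is less tempted than before. Under any effort, It\^o's formula
  for $(1-t)\eta_t$ gives
  \[
    \int_0^1\eta_t\,\dd t=\int_0^1\zeta_t\,(\dd Z_t-q\,\dd t),\qquad
    \zeta_t=(1-t)\lambda\,\e^{\lambda^2\sigma^2t/2}
    \cos\big(\lambda(Z_t-qt)\big).
  \]
  Put $\gamma_t=\beta_t+\eps G'(b)\zeta_t$ and
  $u=v_k+G(b)-\eps G'(b)/4$. Expanding $G(\beta_t)$ about $b$, and using
  $f_j(\gamma_t)=f_j(\beta_t)+\eps G'(b)\zeta_t\,q+O(\eps^2)$, we obtain
  \[
    S=S_j^{v_k,\beta}+\int_0^1G(\beta_t)\,\dd t
    =S_j^{u,\beta}+\eps G'(b)\int_0^1\zeta_t\,(\dd Z_t-q\,\dd t)+O(\eps^2)
    =S_j^{u,\gamma}+O(\eps^2).
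  \]
  By Lemma~\ref{lem:agent}, $V_j(S)\leq u+O(\eps^2)<v_k+G(b)=V_j(S_k)$.
  The new menu is thus feasible and more profitable. This contradiction
  proves the claim.

  For $k=H$ we have $a-q=g'(b)+rb>0$. Hence $b_H=b_H^\star$, that is,
  $d\leq d_H$. Then $F_H'(d)=0$ and $\partial\Phi/\partial v_L<0$, so
  $v_L=w_L$ and $\Delta\leq d\leq d_H$. This proves the first assertion.
  If also $b_L=b_L^\star$, then $\partial\Phi/\partial v_H=-\alpha$, so
  $v_H=w_H$ and $\Delta=d\geq d_L$. When $\Delta<d_L$, the claim for
  $k=L$ therefore gives $0=a-q=rb_L-g'(b_L)$. Finally, quadratic cost has
  $g'(b)=(\theta_H^2-\theta_L^2)b$.
\end{proof}

This second failure traces back to Proposition~1 of \citet{Packham},
whose proof holds the slope process fixed while the imitator varies her
effort. That is legitimate for deterministic slopes. A slope that depends
on output, however, is partly under the imitator's control.

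\end{document}
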